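\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\be}{{\bf e}}
\newcommand{\bE}{{\bf E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\vin}{{\bf v}_{\textrm{in}}}
\newcommand{\vout}{{\bf v}_{\textrm{out}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\allowdisplaybreaks

\title{Deducing a Graph and Its Generic Vertex Weights from the Latency of a Hesitating Walker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random walker starts at the ``in'' vertex of a finite connected graph, chooses among neighboring vertices in proportion to unknown weights $\rho$, and stops at the ``out'' vertex. Cooper asked how the weights can be recovered from occupation times. Could they be recovered with nothing but a stopwatch? Suppose that the walker jumps from $x$ to a neighbor $y$ at rate $\rho(y)/\rho(x)$, that deleting the out-vertex leaves the graph connected, and that the graph is not a path from in to out. We prove that, for all $\rho$ outside an algebraic hypersurface, the distribution of the total travel time determines both the graph and the weights, among all graphs with no more vertices and all weights on them. The only ambiguities are isomorphism and, when the out-vertex is a leaf, one explicit reversal. The same holds for discrete-time walkers that may stand still, for all but finitely many values of a hesitation parameter. The proof also shows that two spectra determine any finite connected graph and a generic Schr\"odinger potential on it. Paths are true exceptions, some hesitation is necessary in general, and the reconstruction is severely ill-conditioned. We end with some open problems.
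\end{abstract}

\section{Introduction}

Someone working on a puzzle can be pictured as a walker on a finite graph $G$, whose vertices are the states of the puzzle and whose edges are the legal moves. Cooper \cite{Co} proposed to describe what the solver knows by a weight $\rho(v)$ on each state. The walker starts at $\vin$, chooses among neighbors in proportion to their weights, and stops at $\vout$. Cooper asked how $\rho$ might be recovered by watching many solvers. He set aside the {\it latency}, the total time taken to finish, as too crude for the purpose, and worked with the mean number of visits to every vertex.

In many situations, however, the latency is all that can be observed:
\begin{enumerate}
\item A subject solves a problem mentally, and only the response time is recorded.
\item An animal is released into a covered maze and timed at the exit.
\item A molecule moves among conformations that cannot be seen, and only the completion of a reaction is detected.
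\end{enumerate}
Even the graph may then be unknown.

We show that the distribution of this one number usually determines the whole model. Let the walker hesitate in states that it values highly relative to their neighbors, jumping from $x$ to $y$ at rate $\rho(y)/\rho(x)$. The sequence of states visited is still Cooper's walk. Assume that $G$ and $G \setminus \vout$ are connected and that $G$ is not a path from $\vin$ to $\vout$. Then, for generic $\rho$, the latency distribution determines $G$ and $\rho$ among all weighted graphs with no more vertices, up to isomorphism and, if $\vout$ is a leaf, a reversal (Theorem \ref{main}). The competing weights need not be generic. The theorem allows arbitrary fixed edge conductances, and it has a discrete-time version in which the amount of hesitation can be arbitrarily small. It does not cover the bare step count of Cooper's walk, for which we show that the statement is false in general.

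Recovery from visit counts is now understood through choice models and matrix scaling \cite{KTVV,MG,QGGU}. For passage times, the closest work we know is that of Bl{\aa}sten, Isozaki, Lassas and Lu \cite{BILL}. They recover a graph and a walk on it from the passage time distributions between the vertices of an observation set, provided that the set satisfies a geometric ``two-points condition.'' Gao, Li and Yang \cite{GLY} reconstruct vertex weights from data of the same kind. In the parallel problem for spin networks, Burgarth and Maruyama \cite{BM} observe a zero forcing set, whose size is at least the minimum degree. One observed vertex is classically enough at the end of a path (see \cite{GS}). On a general graph, a single passage time was known to reveal the distance from start to finish \cite{LK}, and return times to reveal eigenvalues \cite{BKLRT}. Our theorem does not contain these results, since it is generic and concerns a different family of walks. In exchange, it needs only one distribution and almost no geometric hypothesis. Its nearest relatives in spirit are the theorem of Gutkin and Smilansky \cite{GuS} on metric graphs with rationally independent lengths, and Kappeler's work \cite{Ka} on generic periodic potentials.

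The proof starts from two familiar facts. The problem of choosing the diagonal of an $n \times n$ matrix to produce given eigenvalues has $n!$ complex solutions, counted with multiplicity (Friedland \cite{Fr}), and two weakly coupled eigenvalues meet at a square-root branch point (see Kato \cite{Kato}). We show that the latency distribution detects the coupling between two vertices through such a branch point, unless it depends symmetrically on the two eigenvalues. We then classify the ways in which this symmetry can occur.

The next section describes the model and states the theorem. The following one solves the eigenvalue equations in formal power series. We then prove uniqueness, examine the limits of the result, and list some questions.

\section{The Model}

Let $V = \{1,\ldots,n\}$ be the set of vertices other than $\vout$, and write $a = \vin$. A {\it network} $\cN = (V,A,a,b)$ has a symmetric nonnegative matrix $A$ of conductances with zero diagonal, and a nonzero vector $b \geq 0$ of conductances to $\vout$. The positive conductances are the edges of $G$. We always assume that $H = G \setminus \vout$ is connected, since the walker never leaves the component of $a$. A {\it graph} is a network whose conductances are all $0$ or $1$. We write $B = \{v : b_v > 0\}$, measure distances in $H$, and call $\cN$ a {\it bare path} if $G$ is a path with ends $\vin$ and $\vout$.

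Let $\rho : V \to \R^{>0}$, with the normalization $\rho(\vout) = 1$, and put
$$
\rho^\ast(x) = b_x + \sum_{y \in V} A_{xy} \rho(y), \qquad d_x = \frac{\rho^\ast(x)}{\rho(x)}, \qquad D = \diag(d_1,\ldots,d_n).
$$
On leaving $x$, the walker goes to $y \in V$ with probability $A_{xy}\rho(y)/\rho^\ast(x)$ and to $\vout$ with probability $b_x/\rho^\ast(x)$. We consider two ways of keeping time.
\begin{enumerate}
\item With the {\it continuous clock}, the walker leaves $x$ at rate $d_x$. Thus it jumps to $y$ at rate $A_{xy}\rho(y)/\rho(x)$. The rates of every irreducible reversible Markov chain can be written in this form.
\item With the {\it $\alpha$-clock}, where $\alpha \geq 0$, time is discrete and the current state competes with its neighbors. At each step the walker stays at $x$ with probability $\alpha\rho(x)/(\alpha\rho(x) + \rho^\ast(x))$. This is Cooper's walk with a loop of conductance $\alpha$ at each vertex.
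\end{enumerate}
The latency $L$ is the time at which a walker started at $a$ reaches $\vout$. We write $\be_v$ for the indicator vector of $v$.

\begin{lemma} \label{transform}
The map $\rho \mapsto d$ is a diffeomorphism from $(\R^{>0})^V$ onto the set of $d$ for which $D - A$ is positive definite, with inverse $\rho = (D-A)^{-1} b$. For the two clocks respectively,
\begin{align}
\rho(a)\, \bE(e^{-sL}) &= \be_a^\top (sI + D - A)^{-1} b & (s \geq 0), \label{cont} \\
\rho(a)\, \bE(\zeta^{-L}) &= \be_a^\top \big(\zeta(\alpha I + D) - \alpha I - A\big)^{-1} b & (\zeta \geq 1). \label{disc}
\end{align}
\end{lemma}
\begin{proof}
The definition of $d$ says that $(D-A)\rho = b$. If $\phi(x) = \rho(x) u(x)$, then
\begin{equation} \label{form}
\phi^\top (D-A) \phi = \sum_{x<y} A_{xy}\rho(x)\rho(y)\big(u(x)-u(y)\big)^2 + \sum_x b_x \rho(x) u(x)^2,
\end{equation}
so $D-A$ is positive definite. Conversely, if $D-A$ is positive definite, then $D^{-1}A$ has Perron eigenvalue less than $1$, and $(D-A)^{-1} = \sum_{k \geq 0} (D^{-1}A)^k D^{-1}$ has positive entries.

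Let $u(x)$ be the expectation of $e^{-sL}$ for a walker started at $x$. Conditioning on the first jump gives $(s + d_x)\rho(x)u(x) = \sum_y A_{xy}\rho(y)u(y) + b_x$, whence (\ref{cont}). For the $\alpha$-clock, the expectation of $\zeta^{-L}$ satisfies the same equation with $\zeta(\alpha + d_x) - \alpha$ in place of $s + d_x$.
\end{proof}

Call a bijection between the vertex sets of $\cN$ and $\cN^\prime$ a {\it congruence} if, after it is used to identify them, $A^\prime = A$ and either
\begin{enumerate}
\item[(i)] $a^\prime = a$ and $b^\prime$ is a multiple of $b$, or
\item[(ii)] $b$ is a multiple of $\be_{a^\prime}$ and $b^\prime$ is a multiple of $\be_a$.
\end{enumerate}
We say that $(\cN,\rho)$ and $(\cN^\prime,\rho^\prime)$ are {\it equivalent} if some congruence carries $d$ to $d^\prime$. Equivalent pairs have the same latency distribution, because the matrices in (\ref{cont}) and (\ref{disc}) are symmetric.

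In case (i) the two walks are identical. For graphs, this case is just an isomorphism preserving $\vin$, $\vout$ and the weights. Case (ii) is the {\it reversal}, and it arises only when $\vout$ is a leaf. The start changes roles with the neighbor of $\vout$, and $\rho^\prime$ is a multiple of $(D-A)^{-1}\be_a$.

\begin{theorem} \label{main}
Let $\cN$ be a network that is not a bare path, and let $\cN^\prime$ be any network with at most as many vertices. Time both by the continuous clock, or both by the $\alpha$-clock, where $\alpha > 0$ avoids a finite set depending only on $\cN$ and $\cN^\prime$. Then there is a nonzero polynomial $p$ with the following property. If $p(\rho) \neq 0$, and $\rho^\prime$ is any weight function on $\cN^\prime$ that gives the same latency distribution as $(\cN,\rho)$, then $(\cN,\rho)$ and $(\cN^\prime,\rho^\prime)$ are equivalent. If both networks are graphs, the excluded values of $\alpha$ are algebraic.
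\end{theorem}

The proof occupies the next two sections.

\begin{cor} \label{moments}
Let $G$ be a graph on $n+1$ vertices, as above, that is not a bare path. Use the continuous clock, or the $\alpha$-clock with $\alpha > 0$ outside a finite set of algebraic numbers depending on $n$. For all $\rho$ outside a hypersurface, the first $2n-1$ moments of the latency determine $(G,\rho)$ up to equivalence among all weighted graphs with at most $n+1$ vertices.
\end{cor}
\begin{proof}
The difference of two transforms of the form (\ref{cont}), or of the form (\ref{disc}), is a rational function whose numerator has degree at most $2n-1$. If the first $2n-1$ moments agree, the numerator vanishes to order $2n$ at $s = 0$, or at $\zeta = 1$. The distributions therefore agree. Now apply Theorem \ref{main} to each of the finitely many competing graphs.
\end{proof}

Similarly, suppose that the clock is continuous and that the conductances are known only to lie in some countable set, such as $\Q$. If $\cN$ is not a bare path, then for almost every $\rho$ the latency determines $(\cN,\rho)$ up to equivalence among such networks with no more vertices.

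\section{Formal Solution}

We treat the two clocks together. Let $w(t) = 1$ for the continuous clock and $w(t) = t$ for the $\alpha$-clock. For variables $t = (t_1,\ldots,t_n)$, $\eps$ and $\zeta$, put
$$
y_v = \frac{w(t_v)}{\zeta - t_v}, \qquad Y = \diag(y_v), \qquad W = \diag(w(t_v)), \qquad M = \diag(t_v) + \eps W A,
$$
and define
\begin{equation} \label{gdef}
g(\zeta) = \be_a^\top (Y^{-1} - \eps A)^{-1} b = \be_a^\top (\zeta I - M)^{-1} W b = \frac{Q(\zeta)}{\Delta(\zeta)},
\end{equation}
where $\Delta(\zeta) = \det(\zeta I - M)$. Both $Q$ and $\Delta$ are polynomials in $\zeta$, $t$ and $\eps$. Up to a factor independent of $\zeta$, the function $g$ is the transform in Lemma \ref{transform}, under the substitution
\begin{equation} \label{subst}
\begin{array}{ll}
t_v = -\eps d_v, \quad \zeta = \eps s, \quad \eps > 0 \textrm{ arbitrary} & \textrm{(continuous clock),} \\[2pt]
t_v = \alpha/(\alpha + d_v), \quad \eps = 1/\alpha & \textrm{($\alpha$-clock).}
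\end{array}
\end{equation}

A {\it route} is a walk $\omega = (v_0,\ldots,v_k)$ in $H$ with $v_0 = a$ and $v_k \in B$. Write
$$
|\omega| = k, \qquad c(\omega) = A_{v_0v_1} \cdots A_{v_{k-1}v_k} b_{v_k}, \qquad y^\omega = y_{v_0} \cdots y_{v_k}.
$$
Expanding (\ref{gdef}) in powers of $\eps$ gives
\begin{equation} \label{routes}
g = \sum_\omega \eps^{|\omega|} c(\omega)\, y^\omega.
\end{equation}
Let $\ell = \dist(a,B)$, call the routes of length $\ell$ {\it geodesic}, and set
$$
\Gamma(y) = \sum_{|\omega| = \ell} c(\omega)\, y^\omega.
$$
Rescaling $b$ only multiplies $g$ by a constant, so in this section and the next we assume that $\Gamma(\one) = 1$, where $\one = (1,\ldots,1)$. By (\ref{routes}), $Q$ is divisible by $\eps^\ell$. It has degree $n-1-\ell$ in $\zeta$ and leading coefficient $\eps^\ell\, \Gamma(w(t))$, with $w$ applied coordinatewise.

We now take the poles of $g$ as coordinates. Let $\lambda_1,\ldots,\lambda_n$ be indeterminates, let $K = \C(\lambda_1,\ldots,\lambda_n)$, and let $\Omega$ be an algebraic closure of $K((\eps))$. Consider the equation
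\begin{equation} \label{eig}
\Delta(\zeta) = \prod_{i=1}^n (\zeta - \lambda_i)
\end{equation}
in the unknown $t$. The next lemma is a formal version of Friedland's count \cite{Fr}.

\begin{lemma} \label{sheets}
Equation (\ref{eig}) has a unique solution $t(\lambda) \in K[[\eps]]^n$ congruent to $\lambda$ modulo $\eps$, and $t(\lambda) = \lambda + O(\eps^2)$. Every solution in $\Omega^n$ equals $t(\lambda_{\pi(1)},\ldots,\lambda_{\pi(n)})$ for some permutation $\pi$.
\end{lemma}
\begin{proof}
Since $A$ has zero diagonal, the coefficient of $\zeta^{n-k}$ in $\Delta$ is $(-1)^k(e_k(t) + \eps^2 R_k)$. Here $e_k$ is the elementary symmetric polynomial, and $R_k \in \C[t,\eps]$ has degree at most $k$ in $t$. At $\eps = 0$ and $t = \lambda$, the Jacobian of the system is, up to sign, a Vandermonde determinant. Hensel's lemma gives the first assertion.

Extend the $\eps$-adic valuation to $\Omega$, and let $t$ be any solution. Suppose that the least valuation of a coordinate, say $t_j$, is negative. Dividing the $k$th equation by $t_j^k$ shows that the residue of $t/t_j$ is a nonzero vector at which every $e_k$ vanishes, which is impossible. So $t$ lies in the valuation ring, and by (\ref{eig}) its residue is a permutation of $\lambda$. As the Jacobian there is nonzero, at most one solution has this residue.
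\end{proof}

Substitute $t = t(\lambda)$, and define the {\it signature} of $\cN$ to be the monic numerator
$$
q_\cN = \frac{Q}{\eps^\ell\, \Gamma(w(t))} \in K[[\eps]][\zeta].
$$
The signature depends on the labeling of $V$. If $\tau\cN$ is obtained from $\cN$ by renaming each vertex $i$ as $\tau(i)$, then $q_{\tau\cN}$ is obtained from $q_\cN$ by replacing each $\lambda_i$ with $\lambda_{\tau(i)}$.

The first few terms of the signature describe short routes. Let
$$
m_i = \dist(a,i) + \dist(i,B)
$$
be the least length of a route through $i$. Let $y_i P_i(y)$ and $y_i P_i^+(y)$ be the sums of $c(\omega) y^\omega$ over the routes through $i$ of length $m_i$ and $m_i + 1$, respectively. A route that visits $i$ twice has length at least $m_i + 2$, so the polynomials $P_i$ and $P_i^+$ do not involve $y_i$.

\begin{lemma} \label{short}
At $t = t(\lambda)$, the function $g$ has a pole at each $\lambda_i$. Two networks on $V$ with the same signature have the same $\ell$ and $\Gamma$, and the same $m_i$, $P_i$ and $P_i^+$ for every $i$.
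\end{lemma}
\begin{proof}
Fix $i$. The matrix obtained from $Y^{-1} - \eps A$ by deleting row and column $i$ is invertible over $K[[\eps]]$ at $\zeta = \lambda_i$. Block inversion gives
$$
g = g_0 + \frac{g_1}{y_i^{-1} - \eps^2 g_2},
$$
where $g_0$, $g_1$, $g_2$ are rational functions of $\zeta$ whose values and derivatives at $\lambda_i$ lie in $K[[\eps]]$. Here $y_i g_1$ is the part of (\ref{routes}) coming from routes that visit $i$ exactly once. The denominator is the Schur complement, so it vanishes at $\lambda_i$. Its derivative there is $w(t_i)^{-1} + O(\eps^2)$. Since $t = \lambda + O(\eps^2)$, the residue of $g$ at $\lambda_i$ is
\begin{equation} \label{residue}
\eps^{m_i}\, w(\lambda_i) \big( P_i + \eps P_i^+ + O(\eps^2) \big),
\end{equation}
where $P_i$ and $P_i^+$ are evaluated at $y_v = w(\lambda_v)/(\lambda_i - \lambda_v)$, $v \neq i$. These $n-1$ quantities are algebraically independent over $\C$, and $P_i \neq 0$. Hence the residue is nonzero.

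Now suppose that $q_\cN = q_{\cN^\prime}$. Throughout, primes mark the objects attached to $\cN^\prime$. Comparing degrees gives $\ell = \ell^\prime$, and so
\begin{equation} \label{ratio}
\frac{g}{g^\prime} = \frac{\Gamma(w(t))}{\Gamma^\prime(w(t^\prime))}.
\end{equation}
Let $R = \Gamma/\Gamma^\prime$, a rational function homogeneous of degree zero. Reducing (\ref{ratio}) modulo $\eps$ gives
$$
R\left( \frac{w(\lambda_1)}{\zeta - \lambda_1}, \ldots, \frac{w(\lambda_n)}{\zeta - \lambda_n} \right) = R(w(\lambda)).
$$
For the continuous clock, the right side is $R(\one) = 1$. For the $\alpha$-clock, take any positive vector $y$, and put $\zeta = 1$ and $\lambda_v = 1 - \eta/y_v$ with $\eta > 0$ small. By homogeneity the left side is $R(y - \eta\one)$, and letting $\eta \to 0$ gives $R(y) = R(\one) = 1$. In both cases $\Gamma = \Gamma^\prime$.

The right side of (\ref{ratio}) is therefore $1 + O(\eps^2)$. Comparing the residues (\ref{residue}) of $g$ and $g^\prime$ completes the proof.
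\end{proof}

Short routes do not suffice. For instance, they say nothing about the order of the vertices deep inside a long corridor that every route must cross. The next lemma uses the entire series.

\begin{lemma} \label{collision}
Suppose that two networks on $V$ have the same signature $q$, and that $A_{uv} \neq A^\prime_{uv}$. Then $q$ is invariant under the exchange of $\lambda_u$ and $\lambda_v$.
\end{lemma}
\begin{proof}
We may take $\{u,v\} = \{1,2\}$. Write $\lambda_1 = \sigma + \delta$ and $\lambda_2 = \sigma - \delta$, and let $k = \C(\sigma,\lambda_3,\ldots,\lambda_n)$, so that $K = k(\delta)$. We must show that $q$ is even in $\delta$.

We first solve (\ref{eig}) near the locus $t_1 = t_2$. Let $x$ be a new indeterminate, put $t_1 = m + x$ and $t_2 = m - x$, and consider
\begin{equation} \label{near}
\Delta(\zeta) = \big( (\zeta - \sigma)^2 - s \big)\, \Pi(\zeta), \qquad \Pi(\zeta) = \prod_{i \geq 3} (\zeta - \lambda_i),
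\end{equation}
as a system of $n$ equations in the unknowns $m, s, t_3, \ldots, t_n$. Modulo $\eps^2$, it is solved by $\sigma, x^2, \lambda_3, \ldots, \lambda_n$. At $x = \eps = 0$, the derivatives of the difference of the two sides with respect to the unknowns are $(\zeta-\sigma)^2\, \Pi(\zeta)$ times
$$
\frac{-2}{\zeta - \sigma}, \qquad \frac{1}{(\zeta-\sigma)^2}, \qquad \frac{-1}{\zeta - \lambda_3}, \quad \ldots, \quad \frac{-1}{\zeta - \lambda_n}.
$$
These are linearly independent over $k$. By Hensel's lemma, the solution modulo $\eps^2$ lifts to a solution in $k[[x,\eps]]$. In particular,
$$
s = x^2 + \eps^2 h \qquad \textrm{for some } h \in k[[x,\eps]].
$$
To find the constant term of $h$, use the expansion
$$
\Delta(\zeta) = \prod_i (\zeta - t_i) - \eps^2 \sum_{i<j} A_{ij}^2\, w(t_i) w(t_j) \prod_{r \neq i,j} (\zeta - t_r) + O(\eps^3).
$$
When $x = 0$ and $\zeta = m$, the first product vanishes, and so does every term of the sum except that with $\{i,j\} = \{1,2\}$. Since $(m-\sigma)^2 = O(\eps^4)$, equation (\ref{near}) gives
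\begin{equation} \label{hzero}
h(0,0) = A_{12}^2\, w(\sigma)^2.
\end{equation}

By the Weierstrass division theorem, $k[[x,\eps]]$ is a free module with basis $1, x$ over its subring $k[[s,\eps]]$, which is a power series ring in $s$ and $\eps$. Write $h = h_0 + x h_1$ with $h_0, h_1 \in k[[s,\eps]]$, and let $\xi = x + \eps^2 h_1/2$. Then $1, \xi$ is also a basis, and
$$
\xi^2 = E(s,\eps) := s - \eps^2 h_0 + \eps^4 h_1^2/4.
$$
By Weierstrass preparation and (\ref{hzero}),
\begin{equation} \label{prime}
E = (\textrm{unit}) \cdot \big(s - s_0(\eps)\big), \qquad s_0(\eps) = A_{12}^2\, w(\sigma)^2 \eps^2 + O(\eps^3).
\end{equation}
Thus $E$ is a prime of the unique factorization domain $k[[s,\eps]]$.

Define a homomorphism $\varphi : k[[x,\eps]] \to k((\delta))[[\eps]]$ by substituting $\delta^2$ for $s$ in $k[[s,\eps]]$ and setting
$$
\varphi(\xi) = \delta \sqrt{E(\delta^2,\eps)/\delta^2},
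$$
where the square root is congruent to $1$ modulo $\eps$. The series $\varphi(\xi)$ is odd in $\delta$. Applying $\varphi$ to the solution of (\ref{near}) gives a solution of (\ref{eig}) congruent to $\lambda$ modulo $\eps$. By the uniqueness in Hensel's lemma, this solution is $t(\lambda)$. Also, $\Gamma(w(t))$ is a unit of $k[[x,\eps]]$, since $\Gamma$ is nonzero and has nonnegative coefficients. Hence the coefficient of any power of $\zeta$ in $q$ has the form $\varphi(f_0 + \xi f_1)$, with $f_0, f_1 \in k[[s,\eps]]$. Its odd part in $\delta$ is $\varphi(\xi f_1)$, whose square is $\varphi(E f_1^2)$.

The same construction applies to $\cN^\prime$. Since the signatures agree and $\varphi$ is injective on $k[[s,\eps]]$, we obtain
$$
E f_1^2 = E^\prime (f_1^\prime)^2 \qquad \textrm{in } k[[s,\eps]].
$$
The numbers $A_{12}$ and $A_{12}^\prime$ are distinct and nonnegative, so by (\ref{prime}) the primes $E$ and $E^\prime$ are not associates. If $f_1$ were nonzero, $E$ would have odd multiplicity on the left and even multiplicity on the right. So $f_1 = 0$, and $q$ is even in $\delta$.
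\end{proof}

\section{Solution Uniqueness}

The last two lemmas complement each other: wherever symmetry hides an edge from Lemma \ref{collision}, the short routes will reveal it.

\begin{prop} \label{rigid}
If $\cN$ and $\cN^\prime$ are networks on $V$ with the same signature, and $\cN$ is not a bare path, then the identity map of $V$ is a congruence.
\end{prop}
\begin{proof}
Let $q$ be the common signature. Write $u \approx v$ if $u = v$ or if $q$ is invariant under the exchange of $\lambda_u$ and $\lambda_v$. This is an equivalence relation, because $(u\,v) = (u\,z)(z\,v)(u\,z)$. By Lemma \ref{collision}, $A$ and $A^\prime$ agree on pairs from different classes.

If $\tau$ exchanges two vertices of a class $C$, then $\tau\cN$ also has signature $q$. Applying Lemmas \ref{collision} and \ref{short} to $\cN$ and $\tau\cN$ gives two facts, which hold equally for $\cN^\prime$:
\begin{enumerate}
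\item[(a)] If $z \notin C$, then $A_{zu}$ is the same for all $u \in C$.
\item[(b)] The polynomial $\Gamma$ is symmetric in the variables $y_u$, $u \in C$, and $m_u$ is the same for all $u \in C$.
\end{enumerate}
Since $y_a$ divides $\Gamma$, it follows from (b) that every geodesic route contains the whole class of $a$. If this class were $V$, a geodesic route would pass through every vertex, and $\cN$ would be a bare path. So there are at least two classes.

Let $C$ be a class with $|C| \geq 2$. We show that $A$ and $A^\prime$ agree on $C$. If $a \notin C$, then by (a) all vertices of $C$ are at the same distance from $a$, so a geodesic route contains at most one of them. Therefore $a \in C$ if and only if $\prod_{u \in C} y_u$ divides $\Gamma$. As $\Gamma = \Gamma^\prime$, we have $a \in C$ if and only if $a^\prime \in C$.

\medskip \noindent {\it Case 1: $a, a^\prime \notin C$.} The function $\dist(a,\cdot)$ is constant on $C$, and by (b) so is $\dist(\cdot,B)$. Weight each path by the product of its conductances. By (a), the total weight $F$ of the shortest paths from $a$ to $u$ is the same for all $u \in C$. Let $F_u$ be the total weight of the shortest paths from $u$ to $B$, including the final factor from $b$. Then $P_u(\one) = F F_u > 0$.

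Let $u, v \in C$ be distinct. A route of length $m_u + 1$ through both of them must consist of a shortest path from $a$ to one, the edge $uv$, and a shortest path from the other to $B$. Hence the coefficients of the terms of $P_u^+$ that contain $y_v$ add up to
$$
A_{uv}\, F (F_u + F_v) = A_{uv} \big( P_u(\one) + P_v(\one) \big).
$$
The same holds in $\cN^\prime$, so $A_{uv} = A^\prime_{uv}$ by Lemma \ref{short}.

\medskip \noindent {\it Case 2: $a, a^\prime \in C$.} Take a geodesic route of $\cN$. It contains $C$; let $u \neq a$ be its last vertex in $C$. The route ends at $u$, since by (a) the next vertex would be adjacent to $a$. Because $H$ is connected and $C \neq V$, some $z \notin C$ is adjacent to a vertex of $C$, and hence to all of them. Thus $\ell = \dist(a,u)$ is $1$ or $2$. Accordingly $(a,u)$ or $(a,z,u)$ is a geodesic route, and in either event $C = \{a,u\}$. The same reasoning applies to $\cN^\prime$, with the same $z$ and $\ell$.

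If $\ell = 2$, then $A_{au} = A^\prime_{au} = 0$. If $\ell = 1$, then $z \notin B$, since otherwise $(a,z)$ would be a geodesic route missing $u$. So $m_z = 2$. The coefficient of $y_a y_u$ is $A_{az} A_{zu} b_u$ in $P_z$ and $A_{au} b_u$ in $\Gamma$. The ratio of the second to the first is $A_{au}/(A_{az}A_{zu})$. This expression is symmetric in the two vertices of $C$, so Lemma \ref{short} gives
$$
\frac{A_{au}}{A_{az}A_{zu}} = \frac{A^\prime_{au}}{A^\prime_{az}A^\prime_{zu}}.
$$
The denominators are equal, so $A_{au} = A^\prime_{au}$.

\medskip We have shown that $A = A^\prime$. Hence $t(\lambda) = t^\prime(\lambda)$, and $g = g^\prime$ by (\ref{ratio}). By (\ref{eig}), the $\lambda_i$ are algebraic over $\C(t(\lambda),\eps)$, so $t_1(\lambda),\ldots,t_n(\lambda),\eps$ are algebraically independent over $\C$. The series (\ref{routes}) for the two networks therefore agree identically in $y$ and $\eps$.

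Given $u \neq v$, choose a shortest path from $u$ to $v$ in $H$. It is an induced path, so the only walks that visit each of its vertices once, and no other vertex, are the path and its reverse. Comparing the coefficients of the corresponding monomial gives
$$
\be_a(u)\, b_v + \be_a(v)\, b_u = \be_{a^\prime}(u)\, b^\prime_v + \be_{a^\prime}(v)\, b^\prime_u.
$$
The routes of length zero give the same equation for $u = v$. Thus
$$
y_a \sum_v b_v y_v = y_{a^\prime} \sum_v b^\prime_v y_v,
$$
and unique factorization yields (i) or (ii).
\end{proof}

It remains to return from formal series to numbers.

\begin{theorem} \label{algebraic}
Let $\cN$ be a network that is not a bare path, and let $\cN^\prime$ be a network with $n^\prime \leq n$. For either choice of $w$, there is a nonzero polynomial $p_0(t,\eps)$ with the following property. If $(t,\eps) \in \C^{n+1}$ satisfies $p_0(t,\eps) \neq 0$, and $t^\prime \in \C^{n^\prime}$ is such that $g^\prime$ is a nonzero constant multiple of $g$ as a function of $\zeta$, then some congruence carries $t$ to $t^\prime$. If all conductances are rational, $p_0$ may be taken to have rational coefficients.
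\end{theorem}
\begin{proof}
Call $(t,\eps)$ {\it bad} if there exist $t^\prime$ and $c \neq 0$ such that $Q^\prime \Delta = c\, Q \Delta^\prime$ as polynomials in $\zeta$, while none of the finitely many congruences carries $t$ to $t^\prime$. By quantifier elimination, badness is expressed by a Boolean combination of polynomial equations in $(t,\eps)$. Their coefficients lie in the field generated by the conductances, and the same expression is valid in every algebraically closed extension of $\C$. Let $p_0$ be the product of the nonzero polynomials that occur. Then either all points with $p_0 \neq 0$ are bad, over both $\C$ and $\Omega$, or none are.

The point $(t(\lambda),\eps) \in \Omega^{n+1}$ has algebraically independent coordinates, so $p_0$ does not vanish there. It suffices to show that this point is not bad. Suppose that $g^\prime = cg$ for some $t^\prime \in \Omega^{n^\prime}$ and $c \neq 0$. By Lemma \ref{short}, $g^\prime$ has poles at $\lambda_1,\ldots,\lambda_n$. Hence $n^\prime = n$, and $t^\prime$ solves (\ref{eig}) for $\cN^\prime$. By Lemma \ref{sheets}, we can relabel $\cN^\prime$ so that $t^\prime = t^\prime(\lambda)$. The signatures then agree. By Proposition \ref{rigid} the identity is a congruence, and since $A = A^\prime$ it carries $t(\lambda)$ to $t^\prime(\lambda)$.
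\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The polynomial $p_0(\cdot,\eps)$ vanishes identically for only finitely many $\eps$, and for graphs these values are algebraic. For the $\alpha$-clock, exclude their reciprocals. For the continuous clock, fix any other $\eps > 0$. By Lemma \ref{transform} and (\ref{subst}), the map $\rho \mapsto t$ is rational and has open image. So $p_0(t,\eps)$ is a nonzero rational function of $\rho$; let $p$ be its numerator. Equal latency distributions give proportional functions $g$ and $g^\prime$. If $p(\rho) \neq 0$, Theorem \ref{algebraic} supplies a congruence carrying $t$ to $t^\prime$, and hence $d$ to $d^\prime$.
\end{proof}

A Jacobi matrix is determined by its spectrum together with that of the matrix with its first row and column deleted \cite{GS}. For generic potentials, the corresponding statement holds on every connected graph and at every vertex.

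\begin{cor}
Let $H$ be a connected graph on $n \geq 2$ vertices, with adjacency matrix $A$ and a root $a$. For all $t \in \R^n$ outside a hypersurface, the spectrum of $A + \diag(t)$ and the spectrum of its principal submatrix on $V \setminus \{a\}$ determine $(H,a,t)$ up to isomorphism, among all connected rooted graphs with real potentials.
\end{cor}
\begin{proof}
Take $b = \be_a$ and $w = 1$; this network is not a bare path. At the point $(\eps t,\eps)$, the roots of $\Delta$ and $Q$ are $\eps$ times the two spectra. Choose $\eps > 0$ as above, and apply Theorem \ref{algebraic} to each connected rooted graph on $n$ vertices, with $b^\prime = \be_{a^\prime}$. Both (i) and (ii) then say that $a^\prime = a$.
\end{proof}

\section{Limits of the Reconstruction}

The restrictions in Theorem \ref{main} cannot simply be dropped.

Some weights must be excluded. The Shrikhande graph and the $4 \times 4$ rook's graph are nonisomorphic strongly regular graphs with the same parameters. Give both constant weights, and put $\vin$ next to $\vout$. The distance to $\vout$ in $G$ is then the same Markov chain on both, so the latency distributions agree.

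The competitor cannot be allowed more vertices. If $H$ contains a cycle, it has a connected double cover. Lift the weights to the cover and join both lifts of each vertex of $B$ to $\vout$. The latency distribution is unchanged.

Bare paths are true exceptions. The reason is the classical fact that the passage time across a birth-and-death chain depends only on eigenvalues \cite{KM,Ke}.

\begin{prop}
Let the graph $G$ be a bare path with $n \geq 3$, and use the continuous clock. For a nonempty open set of $\rho$, at least $n!/2$ pairwise inequivalent weight functions on $G$ have the same latency distribution as $\rho$.
\end{prop}
\begin{proof}
Here $\ell = n-1$, so $Q$ is constant in $\zeta$ and the distribution depends only on $\Delta$. Let $\lambda$ range over a small ball of vectors with distinct negative coordinates, and fix a small $\eps > 0$. The implicit function theorem gives a real solution of (\ref{eig}) near each of the $n!$ permutations of $\lambda$, and each solution sweeps out an open set. With $d = -t/\eps$, the matrix $D - A$ has the positive eigenvalues $-\lambda_i/\eps$. So every solution comes from a weight function, by Lemma \ref{transform}. There are only two congruences of $G$ with itself.
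\end{proof}

Next, the theorem fails on many graphs if the walker never hesitates.

\begin{prop} \label{bip}
Let $\alpha = 0$, and let $G$ be a bipartite graph in which $\vin$ and $\vout$ are at distance at least $3$. For almost every $\rho$, infinitely many weight functions on $G$, with pairwise different transition probabilities, have the same latency distribution as $\rho$.
\end{prop}
\begin{proof}
Let $r \geq 3$ be the distance. By (\ref{disc}),
$$
\bE(z^L) = \rho(a)^{-1} z\, \be_a^\top (D - zA)^{-1} b.
$$
This is a ratio of polynomials of degree at most $n$. The denominator $\det(I - zD^{-1}A)$ is even and has constant term $1$. The numerator involves only $z^r, z^{r+2}, \ldots$, and agrees with the denominator at $z = 1$. The distribution is therefore determined by
$$
\lfloor n/2 \rfloor + \lfloor (n-r)/2 \rfloor \leq n-2
$$
rational functions of $\rho$. By the constant rank theorem, their common level set through almost every $\rho$ has dimension at least two.

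The transition probabilities determine $\rho(u)/\rho(v)$ whenever $u$ and $v$ have a common neighbor in $V$. They therefore determine $\rho$ on the side of the bipartition containing $\vout$, and determine it up to one factor on the other side. This accounts for only one dimension.
\end{proof}

Finally, Cooper was right to call the latency crude in a quantitative sense: exact uniqueness comes with very poor stability.

\begin{prop} \label{unstable}
There are absolute constants $c, C > 0$ with the following property. For every graph with $n \geq 2$ and the continuous clock, there are $\rho, \rho^\prime \in [1,2]^V$ with $\|\rho - \rho^\prime\|_\infty = 1$ whose latency distributions are within total variation distance $C e^{-cn/\log n}$.
\end{prop}
\begin{proof}
Let $\rho \in [1,2]^V$. By (\ref{cont}), the density of $L$ is
$$
f_\rho(r) = \rho(a)^{-1}\, \be_a^\top e^{-r(D-A)} b = \sum_j c_j e^{-\theta_j r},
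$$
where the $\theta_j$ are the eigenvalues of $D-A$, and $\sum_j |c_j| \leq \|b\|_2 \leq \sqrt{n}$. Since $d_x \leq 2n$, we have $\theta_j \leq 3n$. Applying the Cauchy--Schwarz inequality along a path to $\vout$ shows that (\ref{form}) is at least $\max_x u(x)^2/n \geq \|\phi\|_2^2/(4n^2)$. So $\theta_j \geq 1/(4n^2)$.

There is a set of $J = O(\log n)$ powers of two such that every $\theta$ in this range satisfies $|\theta - \mu| \leq \mu/3$ for some $\mu$ in the set. In the expansion
$$
e^{-\theta r} = \sum_{k \geq 0} \frac{((\mu - \theta) r)^k}{k!}\, e^{-\mu r},
$$
the $k$th term is at most $2^{-k} e^{-\mu r/3}$ in absolute value. Let $k_0 = \lfloor (n-1)/J \rfloor$, and let $U$ be the span of the functions $r^k e^{-\mu r}$ with $k < k_0$ and $\mu$ in the set. Then $\dim U \leq n-1$. In the Hilbert space $L^2((0,\infty),(1+r)^2\,dr)$, whose norm dominates the $L^1(dr)$ norm, every $f_\rho$ is within $n^{O(1)} 2^{-k_0}$ of $U$.

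The orthogonal projection of $f_\rho$ onto $U$ is continuous in $\rho$. By the Borsuk--Ulam theorem, it takes the same value at two antipodal points $\rho$ and $\rho^\prime$ of the boundary of the cube $[1,2]^V$. These satisfy $\|\rho - \rho^\prime\|_\infty = 1$ and $\|f_\rho - f_{\rho^\prime}\|_1 \leq n^{O(1)} 2^{-k_0}$.
\end{proof}

If $G$ has no nontrivial automorphism and $\vout$ is not a leaf, these two weight functions are inequivalent. Telling them apart with probability $2/3$ from latencies takes at least a constant times $e^{cn/\log n}$ walkers. By continuity the same is true of sufficiently close generic weights, so the difficulty is not caused by the exceptional hypersurface.

\section{Open problems}

We have not been able to settle the following questions.

\begin{enumerate}
\item For which graphs does the bare step count, that is, the $0$-clock, determine generic weights? Proposition \ref{bip} gives one obstruction. Is the answer positive for almost every graph?
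\item Which positive values of $\alpha$ are exceptional for graphs? The value $\alpha = 1$ is exceptional for complete graphs with $n \geq 2$, where the latency is geometric. Are all exceptional values algebraic integers?
\item How many walkers suffice to estimate typical weights in $[1,2]^V$ from their latencies? Is the worst-case lower bound from Proposition \ref{unstable} close to the truth?
\item A latency distribution has at most $2n-1$ parameters, and the weights use $n$ of them. Which sets of conductances can be left as additional real unknowns?
\item Suppose that the weights on $\Z^d$ are independent and uniform on $[1,2]$. Does one hitting time distribution almost surely determine them, up to symmetry?
\end{enumerate}

\end{document}
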